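# A Short Proof That Quantum Circuits Are Learnable with Unmeasured Function Injection Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kun and Reyzin (2015) showed that a circuit of $k$ three-qubit gates on $n$ qubits can be learned exactly with $O(k\log k+kn)$ function injection queries, provided that each query returns the full state vector. We give a simpler proof, which uses only $11k$ such queries. One query on the all-zero input reveals both a qubit that a gate acts on and the gate's rank among the gates on that qubit, so no searching or comparing of gates is needed. We also give a two-gate example for their obstruction to test paths with measured value injection queries.

## 1. Introduction

Angluin et al. (2009b) studied learning a circuit by fixing values on its wires, and Angluin et al. (2009a) introduced queries that inject functions instead. Kun and Reyzin (2015) carried both models over to quantum circuits. Their main result, and ours, concerns function injection without measurement.

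Their proof, the only earlier one we know, has three parts. It locates each gate by injecting a 3-cycle and scanning $n$ inputs. It reads the gate's matrix column by column. It then sorts the gates, comparing two at a time by injecting noncommuting permutations. The last part needs care, because gates on disjoint qubits cannot be compared. We keep their second part and replace the other two with a single experiment (Table 1).

| | Kun and Reyzin (2015) | this note |
|---|---|---|
| qubits of the gates | scan of inputs, $O(kn)$ | read directly, $3k$ |
| order of the gates | comparison sort, $O(k\log k)$ | read from the same responses, $0$ |
| matrices of the gates | column by column, $8k$ | the same, $8k$ |

Table 1: Unmeasured function injection queries spent on each task.

Our experiment counts gates in the exponent of a root of unity. Its ingredients have precedents in other models. Araújo et al. (2014) encode gate orders in such phases, and Bai et al. (2020, Algorithm 2) order the inputs of a quantum process by counting the outputs that follow each one. That the orders on individual qubits suffice is an instance of the projection lemma for partially commuting words (see Cori and Perrin, 1985). We prove the case we need, and our proofs use no outside results.

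### Model

We use the model of Kun and Reyzin. A *circuit* $C$ on $n$ qubits has $k$ gates, labeled $1,\dots,k$ and applied in an unknown order. Gate $j$ applies an unknown $8\times8$ unitary $A_j$ to an unknown ordered triple $(q_{j,1},q_{j,2},q_{j,3})$ of distinct qubits. The learner knows $n$ and $k$. We write $e_x$ for the basis state of a bit string $x$, and $1_q$ for the $n$-bit string whose only 1 is in position $q$.

A *function injection query* (FIQ) names an input $x\in\{0,1\}^n$ and replaces the matrices of any chosen gates with unitaries of the learner's choice. The *unmeasured* response is the final state vector of the modified circuit on $e_x$. An algorithm learns $C$ to *0-behavioral equivalence* if it outputs a circuit $C'$ that gives the same response as $C$ to every FIQ.

A *value injection query* (VIQ) names an input and fixes chosen output wires of gates. A wire is fixed to $v\in\{0,1\}$ by swapping it with a fresh qubit in state $e_v$. The *measured* response is the outcome of measuring the $n$ output wires in the standard basis.

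## 2. Results

The first subsection proves the learning theorem. The second, which is independent of it, treats test paths.

### 2.1. Exact learning from unmeasured FIQs

Since $11k=O(k\log k+kn)$, the following implies Proposition 1 of Kun and Reyzin (2015).

**Proposition 1** *A deterministic algorithm learns every circuit of $k$ three-qubit gates to 0-behavioral equivalence with $11k$ unmeasured FIQs.*

**Proof** *Wiring.* Let $\omega=e^{2\pi i/k}$ and $D=\mathrm{diag}(1,\omega)$. For each gate $j$ and each $a\in\{1,2,3\}$, make this query on input $0^n$: replace gate $j$ with a NOT on its $a$th qubit, and replace every other gate with $D\otimes D\otimes D$.

Write $q=q_{j,a}$. The gates before $j$ fix $e_{0^n}$, and gate $j$ turns it into $e_{1_q}$. Each later gate multiplies the state by $\omega$ if it acts on $q$, and by $1$ otherwise. The response is therefore

$$\omega^{d}\,e_{1_q},\qquad d=\text{the number of gates after } j \text{ that act on } q.$$

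As $0\le d<k$, this reveals both $q$ and $d$. So $3k$ queries give the triple of every gate and the order of the gates on every qubit.

*Matrices.* For each gate $j$ and each $y\in\{0,1\}^3$, replace all other gates with the identity, and input $y$ on the triple of gate $j$ and zeros elsewhere. The response is $A_je_y$ on that triple, tensored with $e_0$ on each other qubit. So $8k$ queries give every column of every $A_j$.

*Output.* Let $C'$ list these gates in any order consistent with the order found on each qubit. Such an order exists, since that of $C$ is one. Bubble sort turns $C$ into $C'$ by exchanging adjacent gates, and it exchanges only pairs on which the two orders disagree. The gates in such a pair share no qubit, so they commute whatever matrices are injected. Hence $C$ and $C'$ give the same response to every FIQ. ∎

The count $d$ is read from a phase. The unmeasured response includes this phase, just as it includes the phases of the columns of $A_j$, which both proofs read. Measurement would erase it. Kun and Reyzin separately sketch an approximate algorithm for measured FIQs, which we do not revisit.

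### 2.2. A two-gate obstruction to test paths with measured VIQs

A *test path* (Angluin et al., 2009a,b) is a VIQ that leaves one path to the output free and fixes the side wires feeding the gates on that path. Lemma 2 of Kun and Reyzin (2015), modeled on a gadget of Angluin et al. (2009a), gives a circuit whose last output bit is deterministic without injection but uniform under such queries. We keep their idea of ending with an XOR. By preceding the last gate with its inverse, we avoid computing any states.

**Lemma 2** *There is a two-gate circuit on three qubits that returns its input when nothing is injected, and that has the following property. On every input, a measured VIQ that fixes at least one wire between the two gates, and leaves the last output wire free, makes the last output bit uniformly random.*

A path from an input to the last output uses just one of the three wires between the gates, and the other two are side wires. So the lemma covers every test path from an input to that output.

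**Proof** Let $H$ be the Hadamard gate, and let $P$ map $e_{(a,b,c)}$ to $e_{(a,b,a\oplus b\oplus c)}$. The first gate is $H^{\otimes3}P$ and the second is $PH^{\otimes3}$. Since $H^2=I$ and $P^2=I$, the circuit is the identity.

Now fix a wire between the gates to $e_v$. That wire is in a product state with all other qubits, including those swapped out, and $H$ sends it to $(e_0\pm e_1)/\sqrt2$. If the three wires were measured just before the final $P$, it would therefore give a fair bit independent of the other two. Because $P$ permutes the basis states, the last output bit is distributed as the XOR of these three bits, which is uniform. Fixing either of the other output wires does not affect it. ∎

Neither result settles the open problem of Kun and Reyzin, which asks for the query complexity of learning quantum circuits from VIQs.
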